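# Minimax estimation of general quadratic functionals on sparsity classes: an elbow at $(d^2/\log d)^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model with dimension $d$ and noise level $\sigma$, knowing that the mean $\theta$ is $s$-sparse does not improve the rate of estimation of a linear functional, or of $\|\theta\|_2^2$, once $s\ge\sqrt d$. We determine how far this extends to the functionals $\theta^TA\theta$ on the class of $s$-sparse vectors with $\|\theta\|_2\le\kappa$. Let $s_*=(d^2/\log d)^{1/3}$, and assume that $s\ge\sqrt d$ and $\kappa^2\ge\sigma^2\min(s,s_*)$. We prove a non-asymptotic minimax lower bound that holds for every symmetric matrix $A$. For $s\ge s_*$, it gives the minimax rate of every quadratic functional and shows that the unbiased estimator attains it. For $s<s_*$, a thresholding estimator attains the bound for most sign matrices, so that $s_*$ cannot be replaced by anything of smaller order. For $\sqrt d\le s<s_*$, we also find the rate of estimation of $\|\Phi\theta\|_2$ for well-conditioned restricted isometries $\Phi$ with $O(s\log d)$ rows. It can exceed the rate of testing by a power of $d$. In the same zone, with $\kappa^2=\sigma^2s$, the planted clique hypothesis implies that no polynomial-time method improves by a power of $d$ on the worst-case ratio between the risk of the unbiased estimator and the minimax risk.

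## 1. Introduction

Suppose that we observe
$$y_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d,$$
where $d\ge2$, the $\xi_j$ are independent standard normal variables, $\sigma>0$ is known and $\theta\in\mathbb R^d$ is unknown. Given a symmetric $d\times d$ matrix $A$, we wish to estimate
$$Q_A(\theta)=\theta^TA\theta .$$
Let $B_0(s)$ be the set of vectors with at most $s$ non-zero coordinates, and put $\Theta(s,\kappa)=\{\theta\in B_0(s):\|\theta\|_2\le\kappa\}$. The object of study is the minimax risk
$$R_A^*(s,\kappa)=\inf_{\hat T}\sup_{\theta\in\Theta(s,\kappa)}\mathbf E_\theta\big(\hat T-Q_A(\theta)\big)^2 .$$

The letters $c,C$ stand for positive absolute constants, and $u\asymp v$ means $cv\le u\le Cv$. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. We also set
$$\alpha_s(A)=\max_{v\in\Theta(s,1)}\|Av\|_2,\qquad \beta_s(A)=\max_{v\in\Theta(s,1)}|v^TAv| .$$
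The natural benchmark is the unbiased estimator $\hat Q_0=y^TAy-\sigma^2\operatorname{tr}A$, which ignores sparsity. Its maximal risk on $\Theta(s,\kappa)$ equals
$$\bar R_A(s,\kappa)=4\sigma^2\kappa^2\alpha_s^2(A)+2\sigma^4\|A\|_F^2. \tag{1}$$

Minimax estimation of diagonal quadratic functionals on smoothness classes goes back to [13, 15]. Classes that are not quadratically convex are treated in [5]. On sparsity classes, following [4], Collier, Comminges and Tsybakov [8] found the non-asymptotic rates for $\sum_j\theta_j$, $\|\theta\|_2^2$ and $\|\theta\|_2$. All three have an elbow at $s=\sqrt d$. Below it the logarithmic term is $\log(1+d/s^2)$, and above it the rate does not depend on $s$. Later work covers adaptation [10], unknown noise [11], nonsmooth additive functionals [9], a two-sequence functional [6], and $\|\theta\|_2^2$ under correlated noise [18]. Xie and Huang [20] obtained the rate for an arbitrary linear functional. Their result implies that the unbiased estimator of every linear functional is rate optimal on $B_0(s)$ when $s\ge\sqrt d$.

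These functionals are all built from sums over the coordinates. A general $Q_A$ cannot be reduced to that form, because the rotation that diagonalizes $A$ destroys sparsity. We know of no earlier minimax rates on sparsity classes for general $A$.

We show that, for quadratic functionals as a whole, the role of $\sqrt d$ is played by
$$s_*=\Big(\frac{d^2}{\log d}\Big)^{1/3}.$$
We work in the dense zone of [8], with a radius that is not too small:
$$\sqrt d\le s\le d,\qquad \kappa^2\ge\sigma^2\min(s,s_*). \tag{2}$$
Under (2), our main lower bound gives, for every symmetric $A$,
$$c\,\min\{1,(s/s_*)^3\}\,\bar R_A(s,\kappa)\le R_A^*(s,\kappa)\le\bar R_A(s,\kappa).$$
The factor on the left is best possible up to a constant. Thus sparsity improves the rate for no quadratic functional when $s\ge s_*$, whereas it can improve the rate for most sign matrices as soon as $s=o(s_*)$. We also derive consequences for estimation of norms, for testing and for computation. For $s<s_*$, we find the exact rate only for matrices satisfying condition (3) below, and we do not treat parameters outside (2).

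The priors used in [8] are built from coordinates of equal size placed uniformly at random. For a general $A$, we need dependent coordinates, and we do not attempt to bound the $\chi^2$ divergence of the resulting mixtures. Instead, we bound the finite differences of the mean of an estimator by its variance, and follow this mean along three paths of priors.

Bounds of the first kind originate with Bhattacharyya [2]; see [12] for recent related arguments. The paths rely on Gaussian and Poisson interpolation, cf. [16], and on coordinate-dependent inclusion probabilities, as in [7, 20]. The main prior draws one sparse vector at random and aligns a second one with it. It is a smoothed form of a classical argument in discrepancy theory [14].

## 2. Minimax estimation of a general quadratic functional

Define
$$\psi_\sigma(s,d,\kappa)=\begin{cases}\dfrac{s\log d}{d^2}\,\min\big\{\kappa^4,\ \sigma^4s^2\log^2(1+s_*/s)\big\}&\text{if } s<s_*,\\[2mm] \sigma^4&\text{if } s\ge s_*,\end{cases}$$
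and
$$\psi^A_\sigma(s,d,\kappa)=\sigma^2\kappa^2\alpha_s^2(A)+\|A\|_F^2\,\psi_\sigma(s,d,\kappa).$$
Our main result states that this quantity bounds the risk from below, whatever the matrix.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, all $s,\kappa,\sigma$ satisfying (2) and all symmetric matrices $A$,*
$$R_A^*(s,\kappa)\ge c\,\psi_\sigma^A(s,d,\kappa).$$

Theorem 1 is proved in Section 5. Under (2), we have $\psi_\sigma(s,d,\kappa)\ge c\sigma^4\min\{1,(s/s_*)^3\}$. Comparison with (1) gives the following.

**Corollary 1.** *Under (2), $R_A^*(s,\kappa)\ge c\min\{1,(s/s_*)^3\}\bar R_A(s,\kappa)$ for every symmetric $A$. In particular, if $s\ge s_*$ and $\kappa^2\ge\sigma^2s_*$, then*
$$R_A^*(s,\kappa)\asymp\sigma^2\kappa^2\alpha_s^2(A)+\sigma^4\|A\|_F^2,$$
*and $\hat Q_0$ attains this rate.*

Next, we construct an estimator for $s<s_*$. We duplicate the sample as in [17]. Draw $\zeta\sim\mathcal N(0,I_d)$ and put $y'=y+\sigma\zeta$ and $y''=y-\sigma\zeta$. These vectors are independent with law $\mathcal N(\theta,2\sigma^2I_d)$. Let
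$$\hat S=\big\{j:|y_j'|>\sigma\sqrt{12\log(1+s_*/s)}\big\},\qquad \hat A_{ij}=A_{ij}\mathbf 1\{i\in\hat S\text{ or }j\in\hat S\},$$
and
$$\hat Q=(y'')^T\hat Ay''-2\sigma^2\operatorname{tr}\hat A .$$
An entry of $A$ is kept as soon as one of its two indices is selected. Averaging over $\zeta$ removes the randomization without increasing the risk.

**Theorem 2.** *Assume (2) and $s<s_*$. Let $A$ be a symmetric matrix such that, for some $K_0\ge1$,*
$$\beta_s^2(A)\le K_0\,\frac{s\log d}{d^2}\,\|A\|_F^2. \tag{3}$$
*Then*
$$\sup_{\theta\in\Theta(s,\kappa)}\mathbf E_\theta\big(\hat Q-Q_A(\theta)\big)^2\le CK_0\,\psi_\sigma^A(s,d,\kappa).$$

Theorem 2 is proved in Section 6. By Lemma 3 in the Appendix, most sign matrices satisfy (3) with an absolute constant and have $\alpha_s(A)\asymp\sqrt d$. This yields their minimax rate.

**Corollary 2.** *Let $A$ be uniformly distributed on the symmetric matrices with entries $\pm1$. With probability at least $1-1/d$, simultaneously for all $s,\kappa,\sigma$ satisfying (2),*
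$$R_A^*(s,\kappa)\asymp\sigma^2\kappa^2d+\begin{cases}s\log d\,\min\Big\{\kappa^4,\ \sigma^4s^2\log^2\Big(1+\dfrac{d^2}{s^3\log d}\Big)\Big\}&\text{if }s<s_*,\\[2mm] \sigma^4d^2&\text{if }s\ge s_*.\end{cases}$$

For these functionals, the term $\log(1+d/s^2)$ of [8] becomes $\log(1+d^2/(s^3\log d))$. They show that Corollary 1 is sharp in three respects.

* Fix $\kappa^2=\sigma^2s_*$. Without sparsity, that is for $s=d$, the minimax risk is of order $\sigma^4d^2$. It is $o(\sigma^4d^2)$ if and only if $s=o(s_*)$. Hence the position of the elbow is exact, including its logarithmic factor.
* For $s<s_*$ and $\kappa^2=\sigma^2s$, we get $R_A^*/\bar R_A\asymp(s/s_*)^3$.
* For $s\asymp s_*$, the order of the radius in (2) cannot be lowered. The zero estimator has maximal risk $\kappa^4\beta_s^2(A)\le C\kappa^4s\log d$, which is $o(\sigma^4d^2)$ when $\kappa^2=o(\sigma^2s_*)$.

## 3. Estimation of norms and consequences for testing

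In [8], the $\ell_2$-norm on $B_0(s)$ has the same rates of estimation and of testing. This coincidence can be destroyed by passing to an equivalent norm on sparse vectors. Let $\Phi$ be an $n\times d$ matrix such that
$$\tfrac12\|v\|_2^2\le\|\Phi v\|_2^2\le\tfrac32\|v\|_2^2\ \ \text{for } v\in B_0(s),\qquad n\le K_0s\log d,\qquad\|\Phi\|^2\le\frac{K_0d}{s\log d}. \tag{4}$$
For $s<s_*$, a matrix with $n=\lceil Cs\log d\rceil$ rows and independent $\mathcal N(0,1/n)$ entries satisfies (4) with high probability and with an absolute $K_0$. This follows from [1] and the usual bound $\|\Phi\|^2\le C(1+d/n)$.

**Theorem 3.** *Let $\sqrt d\le s<s_*$ and assume (4). Then, with constants depending only on $K_0$,*
$$\inf_{\hat T}\sup_{\theta\in B_0(s)}\mathbf E_\theta\big(\hat T-\|\Phi\theta\|_2\big)^2\asymp\sigma^2s\log(1+s_*/s).$$
*The rate is attained by $\max(\hat Q,0)^{1/2}$, where $\hat Q$ is computed with $A=\Phi^T\Phi$.*

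The two bounds are proved in Sections 5 and 6.

Now consider testing $\theta=0$ against $\{\theta\in B_0(s):\|\Phi\theta\|_2\ge\rho\}$. By the first condition in (4), the minimax separation has the same order as for the $\ell_2$-norm. By [8], it is given by $\rho^2\asymp\sigma^2\sqrt d$. For $s$ close to $s_*$, the risk of estimation is larger than this by a factor of order $d^{1/6}(\log d)^{-1/3}$.

## 4. Consequences for polynomial-time estimation

For $\sqrt d\le s<s_*$, Corollary 1 places $\hat Q_0$ within a factor $C(s_*/s)^3$ of the minimax risk, uniformly in $A$. One may ask whether another efficient procedure has a better uniform guarantee.

The *planted clique hypothesis* states the following for each fixed $b\in(0,1/2)$. No randomized polynomial-time test distinguishes, with errors tending to zero, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^b\rceil$ random vertices. As in [3], algorithms may use real arithmetic and sample Gaussian variables.

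**Theorem 4.** *Assume the planted clique hypothesis. Fix $\nu\in(0,1)$, let $\sigma=1$, and let $s=s_d$ be integers with $\sqrt d\le s<s_*$. There is no randomized polynomial-time algorithm $\hat T(A,y)$ such that, for all large $d$ and all symmetric $A$ with entries in $\{0,\pm1\}$,*
$$\sup_{\theta\in\Theta(s,\sqrt s)}\mathbf E_\theta\big(\hat T(A,y)-Q_A(\theta)\big)^2\le d^{-\nu}(s_*/s)^3R_A^*(s,\sqrt s).$$

The proof is in Section 5. Note that $A$ is part of the input, so any preprocessing of $A$ counts towards the running time.

## 5. Proofs of the lower bounds

By scaling, we take $\sigma=1$ throughout this section. We make no attempt to optimize the constants.

### 5.1. General tools

Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed basis vectors of $\mathbb R^d$. Its elements are denoted by $a,b$. Given an amplitude $\tau>0$, we associate with a vector of counts $n\in\{0,1,\dots\}^{\mathcal E}$ the parameter
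$$\theta(n)=\tau\sum_{a\in\mathcal E}n_a\,a .$$
We write $|\cdot|$ for the Euclidean norm of an array indexed by $\mathcal E^k$. Then
$$\|\theta(n)\|_0\le|n|^2,\qquad\|\theta(n)\|_2^2\le\tau^2|n|^2. \tag{5}$$

Let $(\mathbf 1_a)_{a\in\mathcal E}$ be the canonical basis of $\mathbb R^{\mathcal E}$, and put $D_aG(n)=G(n+\mathbf 1_a)-G(n)$. The symmetric array of all $D_{a_1}\cdots D_{a_k}G$ is denoted by $D^kG$. For a symmetric array $H$ and $w\in\mathbb R^{\mathcal E}$, we denote by $H[w]$ the contraction of one index with $w$, and by $H[w^k]$ the contraction of $k$ indices. Thus $|H[w]|\le|H|\,|w|$.

We write $N\sim\mathcal P(\lambda)$ if $N$ has independent Poisson coordinates with means $\lambda_a$. For such $N$, and for $G$ of at most polynomial growth,
$$\frac{\partial}{\partial\lambda_a}\mathbf EG(N)=\mathbf ED_aG(N),\qquad\operatorname{Var}G(N)\le\sum_a\lambda_a\mathbf E\big(D_aG(N)\big)^2. \tag{6}$$
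The first formula follows by differentiating the Poisson weights. The second is the Poisson Poincaré inequality. We also use a consequence of the deviation inequality in [19, Proposition 3.1]. If $|D_aG|\le\omega$ for all $a$ and $\sum_a\lambda_a(D_aG)^2\le\omega^2$ everywhere, then
$$\mathbf P\big(G(N)>\mathbf EG(N)+r\big)\le e^{-r/(2\omega)}\qquad\text{for } r\ge2\omega. \tag{7}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $f$ be a bounded statistic and $G(n)=\mathbf E_{\theta(n)}f$. For all $k\ge1$ and all $n$,*
$$|D^kG(n)|^2\le(8k)^ke^{k^2\tau^2}\operatorname{Var}_{\theta(n)}f .$$

**Lemma 2.** *If $N\sim\mathcal P(\lambda)$ with $\lambda\in[0,\infty)^{\mathcal E}$, and $q\ge\log(2d)$ is an integer, then*
$$\big\||N|^2\big\|_{L^q}\le\sum_a\lambda_a+Cq|\lambda|^2+Cq^3 .$$

### 5.2. Proof of Theorem 1

The two terms of $\psi_\sigma^A$ are treated separately.

**Proposition 1.** *If $s\ge\sqrt d$ is an integer and $\kappa^2\ge\sqrt d$, then $R_A^*(s,\kappa)\ge c\kappa^2\alpha_s^2(A)$.*

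**Proposition 2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, every real $s\in[\sqrt d,s_*]$ and every $\kappa>0$,*
$$R_A^*(s,\kappa)\ge c\,\|A\|_F^2\,(s/s_*)^3\min\big\{\kappa^2/s,\ \log(1+s_*/s)\big\}^2 .$$

Since $s_*\ge\sqrt d$, Proposition 1 applies under (2) and gives the first term. For $d\ge d_0$, the second term follows from Proposition 2 applied with $\min(s,s_*)$, because the risk is non-decreasing in $s$. For $d<d_0$, the second term is at most $d_0$ times the first, since $\psi_1(s,d,\kappa)\le1\le\kappa^2$ and $\|A\|_F^2\le d\alpha_s^2(A)$. ∎

### 5.3. Proof of Proposition 1

Assume $A\neq0$. Since $s\ge2$, a maximizer in the definition of $\alpha_s(A)$ can be split into three pieces with at most $\lfloor s/2\rfloor$ non-zero coordinates each. Rescaling one of them, we obtain $v\in\Theta(\lfloor s/2\rfloor,\kappa/2)$ such that $u=Av$ satisfies $\|u\|_2\ge\kappa\alpha_s(A)/6$.

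Let $z$ have independent coordinates, with $z_i=\frac12\operatorname{sign}(u_i)$ with probability $\pi_i=|u_i|/(4\|u\|_2)$, and $z_i=0$ otherwise. Put $m=\lceil\sqrt d/2\rceil$ and $\Omega=\{\|z\|_0\le m\}$. Since $m\le\lceil s/2\rceil$ and $m\le\kappa^2$, both $v+z$ and $v-z$ belong to $\Theta(s,\kappa)$ on $\Omega$.

We have $\sum_i\pi_i\le m/2$, so Markov's inequality gives $\mathbf P(\Omega\mid z_i\ne0)\ge1/2$. Hence
$$\mathbf E\big[(Q_A(v+z)-Q_A(v-z))\mathbf 1_\Omega\big]=4\,\mathbf E\big[u^Tz\,\mathbf 1_\Omega\big]\ge\sum_i|u_i|\pi_i=\|u\|_2/4. \tag{8}$$

Let $f$ be an estimator with maximal risk $\delta^2$, and put $F(\theta)=\mathbf E_\theta f$. The likelihood ratio of the mixture $\mathbf E_z\mathbf P_{v\pm z}$ with respect to $\mathbf P_v$ has second moment $\prod_i(1+\pi_i^2(e^{1/4}-1))\le4$. Inserting $\mathbf 1_\Omega$ in the mixture only decreases this ratio. By the Cauchy–Schwarz inequality,
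$$\big|\mathbf E[(F(v\pm z)-F(v))\mathbf 1_\Omega]\big|\le2\sqrt{\operatorname{Var}_vf}\le2\delta .$$
Since $|F-Q_A|\le\delta$ on $\Theta(s,\kappa)$, the left side of (8) is at most $6\delta$. Thus $\delta\ge\|u\|_2/24$. ∎

### 5.4. Proof of Proposition 2

We normalize $\|A\|_F=1$. Throughout, $d$ exceeds a large absolute constant, and all $o(\cdot)$ terms are uniform in $A,s,\kappa$. In particular, $\sqrt d\le s\le d^{2/3}$. Set
$$\varepsilon=10^{-3},\qquad\gamma=\varepsilon^2(s/s_*)^{3/2},\qquad\tau^2=\min\{\kappa^2/s,\ \varepsilon\log(1+s_*/s)\},\qquad q=\lceil4\log d\rceil .$$

Let $f$ be an estimator with maximal risk $\delta^2$ on $\Theta(s,\tau\sqrt s)\subseteq\Theta(s,\kappa)$. We must show that $\delta\ge c\tau^2\gamma$. Truncating $f$, we may assume that $|f|\le\tau^2s$. Put
$$G(n)=\mathbf E_{\theta(n)}f,\qquad\bar Q(n)=Q_A(\theta(n)),$$
and note that $D_aD_b\bar Q=2\tau^2a^TAb$.

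**Step 1. Reduction to paths of priors.** Call a random vector $\lambda\in[0,\infty)^{\mathcal E}$ *light* if
$$\Big\|\sum_a\lambda_a\Big\|_{L^q}\le8\varepsilon s,\qquad\big\||\lambda|^2\big\|_{L^q}\le s/q^2 .$$
Call a random vector of counts *admissible* if it has the form $N=N'+N''$, where the law of each summand is a mixture of the laws $\mathcal P(\lambda)$ over a light $\lambda$. The dependence between $N'$ and $N''$ is arbitrary.

Let $N$ be admissible. Lemma 2, applied conditionally on the intensities, bounds the $L^q$ norms of $|N'|^2$ and $|N''|^2$ by $s/12$. Hence $\||N|^2\|_{L^q}\le s/3$, and
$$\mathbf E\big[|N|^4\mathbf 1\{|N|^2>s\}\big]\le s^23^{-q}\le d^{-2}.$$
By (5), the risk of $f$ at $\theta(n)$ is at most $\delta^2$ if $|n|^2\le s$, and at most $4\tau^4|n|^4$ otherwise. So the average risk at $\theta(N)$ is at most $\bar\delta^2$, where
$$\bar\delta=\delta+2\tau^2/d .$$

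For $k\le43$, the choice of $\tau$ gives $e^{k^2\tau^2/2}\le2s_*/s$. By Lemma 1, every admissible $N$ therefore satisfies
$$\mathbf E|D^kG(N)|^2\le\Lambda^2\quad(1\le k\le43),\qquad\text{where }\Lambda=C(s_*/s)\bar\delta. \tag{9}$$
Note that $\gamma\Lambda\le C\bar\delta$. We also have $\mathbf E|G(N)-\bar Q(N)|\le\bar\delta$. Consequently, along a smooth path of admissible laws with expectations $\mathbb E_t$, $0\le t\le1$,
$$\mathbb E_1\bar Q(N)-\mathbb E_0\bar Q(N)\le2\bar\delta+\sup_{0<t<1}\Big|\frac d{dt}\mathbb E_tG(N)\Big|. \tag{10}$$

**Step 2. Decomposition of the matrix.** We split $\gamma A$ into three parts and use one path for each.

Let $M_1$ be the part of the spectral decomposition of $\gamma A$ with eigenvalues larger than $\gamma s^{-3/8}$ in absolute value. Put $\Sigma=(M_1^2)^{1/2}$ and $M=\gamma A-M_1$. Then
$$\operatorname{tr}\Sigma\le\gamma s^{3/8},\qquad\|M\|\le\gamma s^{-3/8},\qquad\|M_1\|_F\le\gamma,\qquad\|M\|_F\le\gamma .$$
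Define
$$p_0=\frac{\varepsilon s}d,\qquad p_a=p_0\Big(1+\frac{\sqrt d\,\|Ma\|_2}\gamma\Big),\qquad g_{ab}=\frac{a^TMb}{p_ap_b}.$$
Let $p=(p_a)_{a\in\mathcal E}$ and $\bar p=\max_ap_a$. Observe that $p_{-a}=p_a$ and $\gamma^2=\varepsilon p_0^3d\log d$. The Cauchy–Schwarz inequality and the bound on $\|M\|$ give
$$\sum_ap_a\le4\varepsilon s,\qquad\bar p\le\frac{2\varepsilon s^{5/8}}{\sqrt d}\le d^{-1/12},\qquad\frac{\|M\|^2}{p_0}\le\frac{s^{5/4}\log d}d\le d^{-1/6}\log d. \tag{11}$$
In particular, $p$ is light. Moreover, for every $a$,
$$\sum_bp_bg_{ab}^2\le\frac{2\|Ma\|_2^2}{p_0p_a^2}\le\frac{2\gamma^2}{p_0^3d}=2\varepsilon\log d. \tag{12}$$

Let $M_2$ retain the entries $M_{ij}$ for which $|g_{e_ie_j}|>\log d$, with zeros elsewhere, and let $M_3=M-M_2$. Then
$$\langle A,M_1\rangle+\langle A,M_2\rangle+\langle A,M_3\rangle=\gamma. \tag{13}$$

**Step 3. The large eigenvalues.** Let $\varphi(x)=(x+\sqrt{x^2+d^{-2}})/2$. This function is positive and satisfies $0<\varphi'<1$ and $\varphi'(x)+\varphi'(-x)=1$. For $x\in\mathbb R^d$, put $\mu_a(x)=\varphi(a^Tx)$.

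Under $\mathbb E_t$, let $(X,Y)$ be a centered Gaussian pair with $\operatorname{Cov}X=\operatorname{Cov}Y=\Sigma$ and $\mathbb E_tXY^T=tM_1$. Given $(X,Y)$, draw $N'\sim\mathcal P(\mu(X))$ and $N''\sim\mathcal P(\mu(Y))$ independently.

We have $\sum_a\mu_a(X)\le\sqrt d\|X\|_2+1$ and $|\mu(X)|^2\le\|X\|_2^2+1$. The $L^q$ norm of $\|X\|_2^2$ is at most $2q\operatorname{tr}\Sigma$. Hence
$$\Big\|\sum_a\mu_a(X)\Big\|_{L^q}\le2qs^{15/16}+1,\qquad\big\||\mu(X)|^2\big\|_{L^q}\le2qs^{3/8}+1 .$$
The same holds for $Y$, so $N=N'+N''$ is admissible.

For smooth $\phi$ with derivatives of polynomial growth, Gaussian interpolation gives $\frac d{dt}\mathbb E_t\phi(X,Y)=\sum_{i,j}(M_1)_{ij}\mathbb E_t\,\partial_{x_i}\partial_{y_j}\phi(X,Y)$. Combining this with (6), we get
$$\frac d{dt}\mathbb E_tG(N)=\mathbb E_t\sum_{a,b}(a^TM_1b)\,\varphi'(a^TX)\,\varphi'(b^TY)\,D_aD_bG(N).$$
The array of coefficients has norm at most $2\gamma$. By (9), the derivative is at most $2\gamma\Lambda$ in absolute value. With $\bar Q$ in place of $G$, the right side equals $2\tau^2\langle A,M_1\rangle$. Thus (10) gives
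$$\tau^2\langle A,M_1\rangle\le C\bar\delta. \tag{14}$$

**Step 4. The large entries.** Under $\mathbb E_t$, let $Z_{ab}$, $(a,b)\in\mathcal E^2$, be independent Poisson variables with means $|a^TM_2b|+t\,a^TM_2b$. Put $N'_a=\sum_bZ_{ab}$ and $N_b''=\sum_aZ_{ab}$. Each of $N'$ and $N''$ has independent Poisson coordinates. By (12), their means are
$$\sum_b|a^TM_2b|\le\frac{p_a}{\log d}\sum_bp_bg_{ab}^2\le p_a .$$
So $N=N'+N''$ is admissible.

Increasing $Z_{ab}$ by one changes $G(N)$ by $D_aD_bG(N)+D_aG(N)+D_bG(N)$. The array $(a^TM_2b)$ has zero row and column sums, so (6) gives
$$\frac d{dt}\mathbb E_tG(N)=\mathbb E_t\sum_{a,b}(a^TM_2b)\,D_aD_bG(N).$$
Again, this is at most $2\gamma\Lambda$ in absolute value. For $\bar Q$, it equals $8\tau^2\langle A,M_2\rangle$. Therefore
$$\tau^2\langle A,M_2\rangle\le C\bar\delta. \tag{15}$$

**Step 5. A prior for the remaining part.** Set $K=d^{1/100}$, $\eta=d^{-1/40}$ and
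$$h_{ab}=\big(g_{ab}+(|g_{ab}|-1)_+\big)\,\mathbf 1\{|g_{ab}|\le\log d\}.$$
This array is symmetric and satisfies
$$-1\le h_{ab}\le2\log d,\qquad|h_{ab}|\le2|g_{ab}|,\qquad|h_{ab}-g_{ab}|\le g_{ab}^2. \tag{16}$$

For a vector of counts $n$, define (with $0^0=1$)
$$\ell_b(n)=\prod_a(1+h_{ab})^{n_a}e^{-p_ah_{ab}},\qquad\lambda_b(n)=p_b\,\frac{K\ell_b(n)}{K+\ell_b(n)} .$$
If $V\sim\mathcal P(p)$, then (12) and (16) give
$$\mathbf E\ell_b(V)=1,\qquad\mathbf E\ell_b^2(V)=\exp\Big(\sum_ap_ah_{ab}^2\Big)\le d^{8\varepsilon}. \tag{17}$$

Put $w_a=\lambda(n+\mathbf 1_a)-\lambda(n)\in\mathbb R^{\mathcal E}$. Since $\ell_b(n+\mathbf 1_a)=(1+h_{ab})\ell_b(n)$, its coordinates are
$$w_{ab}=p_bh_{ab}\,\frac{K^2\ell_b}{(K+\ell_b)(K+(1+h_{ab})\ell_b)}. \tag{18}$$
In particular, $|w_{ab}|\le Kp_b|h_{ab}|$. We need three properties of this construction.

*(i) For all $n$, all $a$ and all $x\in\mathbb R^{\mathcal E}$,*
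$$|w_a|\le\eta,\qquad\sum_ap_a\langle w_a,x\rangle^2\le\eta^2|x|^2. \tag{19}$$

The first bound holds because $|w_a|^2\le K^2\bar p\log d$, by (12) and (16).

For the second, put $\rho_b=K^2\ell_b/(K+\ell_b)^2\in[0,K]$. From (18), we have $|w_{ab}-p_b\rho_bh_{ab}|\le Kp_bh_{ab}^2$. Together with (16), this gives
$$\sqrt{p_a}\,w_{ab}=p_a^{-1/2}(a^TMb)\rho_b+E_{ab},\qquad|E_{ab}|\le5K\sqrt{\bar p}\,\sqrt{p_ap_b}\,g_{ab}^2 .$$
The first matrix on the right has spectral norm at most $2K\|M\|/\sqrt{p_0}$. By (12) and the Schur test with the vector $(\sqrt{p_a})$, the matrix $(\sqrt{p_ap_b}\,g_{ab}^2)$ has spectral norm at most $2\varepsilon\log d$. In view of (11), the matrix $(\sqrt{p_a}\,w_{ab})$ has spectral norm at most $CKd^{-1/24}\log d\le\eta$. This proves (19).

*(ii) Let $V\sim\mathcal P(p)$. For every $a$ and every $u\in[0,1]$, the vector $\lambda(V)+uw_a(V)$ is light.*

Its $b$-th coordinate lies in $[0,Kp_b]$, so its squared norm is at most $K^2\bar ps\le s/q^2$.

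Next, let $S=\sum_b\lambda_b$. Then $S\le4K\varepsilon s$ everywhere, and $\mathbf ES(V)\le4\varepsilon s$ by (17). By (19), inequality (7) applies to $S$ with $\omega=\eta\sqrt{2d}$. As $s\ge\sqrt d$, it gives
$$\mathbf P\big(S(V)>5\varepsilon s\big)\le\exp(-cd^{1/40}).$$
Hence $\|S(V)\|_{L^q}\le6\varepsilon s$. Adding $uw_a$ changes the sum of the coordinates by at most $\eta\sqrt{2d}\le\varepsilon s$, which proves (ii).

*(iii) Let $V\sim\mathcal P(p)$. The random array $\Gamma_{ab}=p_aw_{ab}(V)$ satisfies*
$$|\Gamma|\le4K\gamma,\qquad|\mathbf E\Gamma|\le4\gamma,\qquad\sum_{a,b}(\mathbf E\Gamma_{ab})\,a^TAb=4\langle A,M_3\rangle+o(\gamma). \tag{20}$$

By (16), the array $(p_ap_bh_{ab})$ has norm at most $4\gamma$. This gives the first bound.

The fraction in (18) lies between $\ell_b-(2+h_{ab})\ell_b^2/K$ and $\ell_b$. By (17), its mean lies between $1-(2+2\log d)d^{8\varepsilon}/K=1-o(1)$ and $1$. So $|\mathbf E\Gamma|\le4\gamma$, and $\mathbf E\Gamma$ is within $o(\gamma)$ of $(p_ap_bh_{ab})$ in norm.

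Finally, the term $(|g_{ab}|-1)_+$ is even in $a$, while $a^TAb$ is odd. Hence $\sum_{a,b}p_ap_bh_{ab}\,a^TAb=4\langle A,M_3\rangle$, and (20) follows.

**Step 6. The third path.** Under $\mathbb E_t$, let $U\sim\mathcal P(tp)$ and $U',U''\sim\mathcal P((1-t)p)$ be independent. Put
$$N'=U+U',\qquad V=U+U'' .$$
Given these variables, draw $N''\sim\mathcal P(\lambda(V))$. For every $t$, both $N'$ and $V$ have law $\mathcal P(p)$. So $N=N'+N''$ is admissible by (ii). From now on, $\lambda$ and $w_a$ are evaluated at $V$.

Let $\Psi(n,\mu)=\mathbf EG(n+Z)$, where $Z\sim\mathcal P(\mu)$, and let $D$ act on the argument $n$. By (6), $\partial\Psi/\partial\mu_b=D_b\Psi$. Applying (6) to the Poisson vector $(U,U',U'')$, we obtain
$$\frac d{dt}\mathbb E_tG(N)=\sum_ap_a\,\mathbb E_t\big[D_a\Psi(N',\lambda+w_a)-D_a\Psi(N',\lambda)\big]. \tag{21}$$
If $G$ is replaced by $\bar Q$, the bracket equals $2\tau^2\sum_bw_{ab}\,a^TAb$. Thus, by (20),
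$$\mathbb E_1\bar Q(N)-\mathbb E_0\bar Q(N)=8\tau^2\langle A,M_3\rangle+o(\tau^2\gamma). \tag{22}$$

It remains to bound (21) by $C\gamma\Lambda$. Put $H_k=D^k\Psi(N',\lambda)$. By (ii), (9) and Jensen's inequality,
$$\mathbb E_t|D^k\Psi(N',\lambda+uw_a)|^2\le\Lambda^2\qquad(1\le k\le43,\ \ 0\le u\le1,\ \ a\in\mathcal E).$$
Since $|w_a|^{40}\le1/d$, Taylor's formula with integral remainder gives, for $j=1,2,3$,
$$D^j\Psi(N',\lambda+w_a)=\sum_{k=0}^{39}\frac1{k!}H_{j+k}[w_a^k]+r_{j,a},\qquad\mathbb E_t|r_{j,a}|^2\le\Lambda^2/d^2. \tag{23}$$

Insert (23) with $j=1$ into (21). The term $k=0$ cancels, and the term $k=1$ gives $\mathbb E_t\langle\Gamma,H_2\rangle$. A term with $k\ge2$ is bounded in absolute value by
$$\mathbb E_t\sum_ap_a|w_a|^k\,\big|H_{1+k}[\mathbf 1_a]\big|\le\eta\,\mathbb E_t\big(|\Gamma|\,|H_{1+k}|\big)\le4K\eta\gamma\Lambda .$$
The remainders contribute at most $s\Lambda/d\le\gamma\Lambda$. Since $K\eta\le1$, we conclude that
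$$\Big|\frac d{dt}\mathbb E_tG(N)-\mathbb E_t\langle\Gamma,H_2\rangle\Big|\le C\gamma\Lambda. \tag{24}$$

A direct bound on $\mathbb E_t\langle\Gamma,H_2\rangle$ would lose the factor $K$. To avoid this loss, we show that $H_2$ is concentrated around its mean.

Regard $H_2$ as a function of $(U,U',U'')$. Adding $\mathbf 1_a$ to $U'$ changes it by $H_3[\mathbf 1_a]$. Adding $\mathbf 1_a$ to $U''$ changes it by $J_a=D^2\Psi(N',\lambda+w_a)-H_2$. Adding $\mathbf 1_a$ to $U$ changes it by $J_a+D^3\Psi(N',\lambda+w_a)[\mathbf 1_a]$. By (23) and $|w_a|\le1$, each of the three increments has norm at most
$$\sum_{k=3}^{42}\Big(\big|H_k[\mathbf 1_a]\big|+\big|H_k[w_a]\big|\Big)+|r_{2,a}|+|r_{3,a}| .$$
Furthermore, by (11) and (19),
$$\sum_ap_a\big|H_k[\mathbf 1_a]\big|^2\le\bar p\,|H_k|^2\le\eta^2|H_k|^2,\qquad\sum_ap_a\big|H_k[w_a]\big|^2\le\eta^2|H_k|^2 .$$
Applying the Poincaré inequality in (6) to each entry of $H_2$ and summing, we get
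$$\mathbb E_t|H_2-\mathbb E_tH_2|^2\le C(\eta^2+s/d^2)\Lambda^2\le C\eta^2\Lambda^2 .$$

With (20), this yields
$$\big|\mathbb E_t\langle\Gamma,H_2\rangle\big|\le|\mathbb E_t\Gamma|\,|\mathbb E_tH_2|+\mathbb E_t\big(|\Gamma|\,|H_2-\mathbb E_tH_2|\big)\le4\gamma\Lambda+CK\eta\gamma\Lambda\le C\gamma\Lambda .$$
Combining this bound with (24), (22) and (10), we find
$$\tau^2\langle A,M_3\rangle\le C\bar\delta+o(\tau^2\gamma). \tag{25}$$

**Step 7. Conclusion.** Adding (14), (15) and (25), and using (13), we obtain
$$\tau^2\gamma\le C\delta+C\tau^2/d+o(\tau^2\gamma).$$
Since $1/d=o(\gamma)$, it follows that $\delta\ge c\tau^2\gamma$ for $d\ge d_0$. ∎

### 5.5. Proof of the lower bound in Theorem 3

Let $A=\Phi^T\Phi$ and $\kappa^2=2s\log(1+s_*/s)\ge s$. By (4), $A$ has rank at most $n$ and trace at least $d/2$. Hence
$$\|A\|_F^2\ge\frac{d^2}{4n}\ge\frac{d^2}{4K_0s\log d},$$
and Theorem 1 gives $R_A^*(s,\kappa)\ge c\kappa^4/K_0$.

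On $\Theta(s,\kappa)$, we have $\|\Phi\theta\|_2\le2\kappa$, so it suffices to consider estimators $\hat T$ with values in $[0,2\kappa]$. For these, $|\hat T^2-Q_A(\theta)|\le4\kappa\,\big|\hat T-\|\Phi\theta\|_2\big|$. The maximal risk of $\hat T$ is therefore at least $R_A^*(s,\kappa)/(16\kappa^2)\ge c\kappa^2/K_0$. ∎

### 5.6. Proof of Theorem 4

Suppose that such an algorithm $\hat T$ exists. We use it to detect a planted clique of size $k+1=\lceil(d+1)^{1/2-\nu/10}\rceil$ in a graph on $d+1$ vertices. For each vertex $v$, let $A^v$ be the $\pm1$ adjacency matrix, with zero diagonal, of the graph with $v$ removed.

Let $W$ be the corresponding matrix of the whole graph before any planting. By Lemma 3, with probability tending to one, $\beta_s^2(W)\le Cs\log d$. On this event, for every $v$ we can write $A^v=W^v+E^v$, where $\beta_s^2(W^v)\le Cs\log d$ and $\|E^v\|_F\le2(k+1)\le Cs$.

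Estimating $Q_{A^v}$ by the unbiased estimator of $Q_{E^v}$ then shows that
$$R^*_{A^v}(s,\sqrt s)\le s^2\beta_s^2(W^v)+(4s+2)\|E^v\|_F^2\le Cs^3\log d .$$
Call a matrix *good* if its minimax risk obeys this last bound. For a good matrix, the maximal risk of $\hat T$ is at most $Cd^{2-\nu}$.

We now produce the observations. The Gaussian rejection kernel of [3] is a polynomial-time randomized map with the following property, for $\mu=c/\sqrt{\log d}$. Up to an error $O(d^{-3})$ in total variation, it sends a fair bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\mu,1)$.

Apply this map to the $d$ edge indicators at $v$, and let $m=\lceil4/\nu\rceil$. Combine the resulting vector with $m-1$ independent standard normal vectors, using an $m\times m$ orthogonal matrix whose first column is constant. Conditionally on $A^v$ and on the planted set, and up to an error $O(d^{-2})$ in total variation, this gives $m$ independent samples from $\mathcal N(\theta,I_d)$ in the following two cases.

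* If no clique is planted, then $\theta=0$.
* If $v$ belongs to the planted clique, then $\theta$ equals $\mu/\sqrt m$ on the other $k$ vertices of the clique and vanishes elsewhere. In this case, $\theta\in\Theta(s,\sqrt s)$ and $Q_{A^v}(\theta)=2T$, where $T=\mu^2k(k-1)/(2m)$.

Declare that a clique is present if, for some $v$, all $m$ values of $\hat T(A^v,\cdot)$ exceed $T$.

For a good matrix and large $d$, Chebyshev's inequality bounds the probability of an error of size at least $T$ by $Cd^{2-\nu}/T^2\le d^{-\nu/2}$. Without a clique, the test therefore errs with probability at most $o(1)+(d+1)(d^{-m\nu/2}+O(d^{-2}))=o(1)$. With a clique, any given vertex of the clique triggers the test with probability $1-o(1)$. This contradicts the planted clique hypothesis. ∎

## 6. Proofs of the upper bounds

We again take $\sigma=1$, and write $x^2=6\log(1+s_*/s)$ and $\rho^2=s\log(1+s_*/s)$.

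### 6.1. Proof of Theorem 2

Let $\theta\in B_0(s)$ have support $S$. Let $\Pi$ be the coordinate projection onto the complement of $\hat S$, so that $\hat A=A-\Pi A\Pi$. Conditionally on $y'$, the mean squared error of $\hat Q$ equals
$$Q_A(\Pi\theta)^2+8\|\hat A\theta\|_2^2+8\|\hat A\|_F^2 .$$
We bound the three terms in turn.

Write $y'=\theta+\sqrt2\,\xi'$. If $j\notin\hat S$, then $|\theta_j|\le\sqrt2(x+|\xi_j'|)$. Summing the squares over $j\in S$ and using $x\ge1$, we get $\mathbf E_\theta\|\Pi\theta\|_2^4\le C\rho^4$. Thus
$$\mathbf E_\theta Q_A(\Pi\theta)^2\le C\beta_s^2(A)\min\{\|\theta\|_2^4,\rho^4\}.$$

Both $\theta$ and $\Pi\theta$ lie in $B_0(s)$, so $\|\hat A\theta\|_2\le2\alpha_s(A)\|\theta\|_2$.

Finally, $\|\hat A\|_F^2\le2\sum_{j\in\hat S}\|Ae_j\|_2^2$, and an index $j\notin S$ is selected with probability at most $e^{-x^2/2}\le(s/s_*)^3$. Hence
$$\mathbf E_\theta\|\hat A\|_F^2\le2s\alpha_s^2(A)+2(s/s_*)^3\|A\|_F^2 .$$

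Altogether, for every symmetric $A$ and every $\theta\in B_0(s)$,
$$\mathbf E_\theta\big(\hat Q-Q_A(\theta)\big)^2\le C\Big[(\|\theta\|_2^2+s)\alpha_s^2(A)+(s/s_*)^3\|A\|_F^2+\beta_s^2(A)\min\{\|\theta\|_2^4,\rho^4\}\Big]. \tag{26}$$
Under (2) with $s<s_*$, we have $s\le\kappa^2$ and $(s/s_*)^3\le C\psi_1(s,d,\kappa)$. The theorem now follows from (3) and (26). ∎

### 6.2. Proof of the upper bound in Theorem 3

In this proof, constants may depend on $K_0$. For $A=\Phi^T\Phi$, conditions (4) and $s\ge\sqrt d$ give
$$\beta_s(A)\le\tfrac32,\qquad\alpha_s^2(A)\le\tfrac32\|\Phi\|^2\le Cs,\qquad\|A\|_F^2\le\|\Phi\|^2\operatorname{tr}A\le\frac{Cd^2}{s\log d}.$$
Write $Q=Q_A(\theta)$, so that $\|\theta\|_2^2\le2Q$. Then (26) yields $\mathbf E_\theta(\hat Q-Q)^2\le C\rho^2(Q+\rho^2)$.

The squared error of $\max(\hat Q,0)^{1/2}$ is at most $|\hat Q-Q|$, and also at most $(\hat Q-Q)^2/Q$. We use the first bound if $Q\le\rho^2$ and the second otherwise. In both cases, the risk is at most $C\rho^2$. ∎

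## 7. Appendix: Auxiliary lemmas

*Proof of Lemma 1.* Put $\theta=\theta(n)$. For $\mathbf a=(a_1,\dots,a_k)\in\mathcal E^k$ and $J\subseteq\{1,\dots,k\}$, let $z_J=\tau\sum_{j\in J}a_j$. Define
$$L_{\mathbf a}=\sum_J(-1)^{k-|J|}\exp\big(z_J^T\xi-\|z_J\|_2^2/2\big).$$
This variable is centered, and a change of measure gives
$$D_{a_1}\cdots D_{a_k}G(n)=\mathbf E\big[(f(\theta+\xi)-G(n))L_{\mathbf a}\big].$$

Let $I(\mathbf a)$ be the set of indices $i$ such that $e_i$ or $-e_i$ occurs in $\mathbf a$. The sum defining $L_{\mathbf a}$ factorizes into a product, over $i\in I(\mathbf a)$, of centered functions of $\xi_i$. So $L_{\mathbf a}$ and $L_{\mathbf a'}$ are orthogonal unless $I(\mathbf a)=I(\mathbf a')$.

The Gram matrix of the family $(L_{\mathbf a})$ is therefore block diagonal. Its blocks have size at most $(2k)^k$, and its diagonal entries are at most $4^ke^{k^2\tau^2}$. Its spectral norm is thus at most $(8k)^ke^{k^2\tau^2}$. For any square integrable $Y$, the sum $\sum_{\mathbf a}(\mathbf E[YL_{\mathbf a}])^2$ is at most this norm times $\mathbf EY^2$. Take $Y=f(\theta+\xi)-G(n)$. ∎

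*Proof of Lemma 2.* Let $X_a=N_a^2$, $Z=\sum_aX_a$ and $X_*=\max_aX_a$. Since $Z^{q-1}\le(Z-X_a)^{q-1}+qX_aZ^{q-2}$, independence gives
$$\mathbf EZ^q=\sum_a\mathbf E[X_aZ^{q-1}]\le\mathbf EZ\;\mathbf EZ^{q-1}+q\,\mathbf E[X_*Z^{q-1}].$$
By Hölder's inequality, $\|Z\|_{L^q}\le\mathbf EZ+q\|X_*\|_{L^q}$. Here $\mathbf EZ=\sum_a\lambda_a+|\lambda|^2$.

The identity $\mathbf EN_a^m=\lambda_a\mathbf E(N_a+1)^{m-1}$ shows by induction that $\|N_a\|_{L^m}\le\lambda_a+m$. Hence $\|X_*\|_{L^q}\le(2d)^{1/q}(|\lambda|+2q)^2\le e(|\lambda|+2q)^2$, and the lemma follows. ∎

**Lemma 3.** *Let $W$ be a symmetric $d\times d$ matrix with independent uniform signs on and above the diagonal. With probability at least $1-1/d$, we have $\|W\|\le C\sqrt d$ and $\beta_s^2(W)\le Cs\log d$ for all $s=1,\dots,d$. The same holds if the diagonal is set to zero.*

*Proof.* For a unit vector $v$, Hoeffding's inequality gives $\mathbf P(|v^TWv|>t)\le2e^{-t^2/4}$. The unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. The spectral norm of a symmetric $s\times s$ matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence
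$$\mathbf P\big(\beta_s(W)>2t\big)\le2\binom ds9^se^{-t^2/4}.$$
Apply this with $t^2=32s\log d$ for each $s$, and with $t^2=20d$ for $s=d$. The resulting probabilities sum to less than $1/d$. ∎
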